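# Reward-Free Exploration of Linear MDPs with H Deployments and Horizon Exponent 10/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider reward-free exploration of a linear Markov decision process (MDP) of dimension $d$ and horizon $H$, with $H$ policy deployments and no reachability assumption. Zhang et al. (2025) solved this problem with $\tilde O(d^9H^{15}/\epsilon^5)$ episodes. We reduce the number to $\tilde O(d^2H^{10/3}/\epsilon^2)$, plus a term of order $1/\epsilon$. The leading term is below $d^2H^4/\epsilon^2$, the best published rate even for learners that change policy after every episode. A polynomial-time variant has leading term at most $\tilde O(d^2H^{7/2}/\epsilon^2)$. With $A$ actions and $d\gtrsim H\log A$, that variant attains the minimax rate $\tilde O(d^2H^3/\epsilon^2)$. The proofs combine a weighted design over all layers, a chaining argument over rewards, and a regression whose weights depend on the next state.

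## 1 Introduction

In many uses of reinforcement learning (RL), running an approved policy is cheap and approving a new one is slow. Deployment complexity (Matsushima et al., 2020; Huang et al., 2022) models this by counting batches of a fixed size. For linear MDPs, Huang et al. (2022) showed that batches of polynomial size require $\tilde\Omega(H)$ deployments. They, and later Qiao & Wang (2022), attained $H$ deployments when every feature direction can be reached. Zhang et al. (2025) removed that assumption at the price of $\tilde O(d^9H^{15}/\epsilon^5)$ episodes.

Fully adaptive learners need far fewer episodes, which leads to the question of this paper:

*Can $H$ deployments match the sample complexity of fully adaptive reward-free exploration in every linear MDP?*

**Our Contribution.** To leading order in $\epsilon$, we show that $H$ deployments suffice to beat the published fully adaptive bounds. Let $A$ be the number of actions and $\kappa=\min\{d,\log(eA)\}$.

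**Theorem 1 (Informal version of Theorem 4).** *With $H$ deployments, a learner can collect data that yield an $\epsilon$-optimal policy for all linear rewards simultaneously, using*

*(a) $\tilde O\big(d^2H^{10/3}/\epsilon^2+\mathrm{poly}(d,H)/\epsilon\big)$ episodes; or*

*(b) $\tilde O\big((d^2H^3+d^{3/2}\kappa^{1/2}H^{7/2})/\epsilon^2+d^5H^{10}/\epsilon\big)$ episodes and polynomial time.*

| Result | Deployments | Leading term | Extra assumption |
|---|---|---|---|
| Zhang et al. (2025) | $H$ | $d^9H^{15}/\epsilon^5$ | none |
| Qiao & Wang (2022) | $H$ | $d^2H^5/\epsilon^2$ | explorability |
| Wagenmaker et al. (2022) | unrestricted | $d^2H^5/\epsilon^2$ | none |
| Hu et al. (2023) | unrestricted | $d^2H^4/\epsilon^2$ | none |
| **Theorem 1(a)** | $H$ | $d^2H^{10/3}/\epsilon^2$ | none |
| **Theorem 1(b)** | $H$ | $d^2H^{7/2}/\epsilon^2$ | none |
| **Theorem 1(b)** | $H$ | $d^2H^3/\epsilon^2$ | $d\ge H\kappa$ |
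| Lower bound (Hu et al., 2023) | unrestricted | $d^2H^3/\epsilon^2$ | |

Part (b) improves the theorem of Zhang et al. in each of $d$, $H$ and $\epsilon$, including its lower-order term. Part (a) shrinks the gap to the lower bound from $H$ to $H^{1/3}$, but takes exponential time.

Sections 2 and 3 cover earlier work and the model. Section 4 explains the ideas, Section 5 gives the algorithms, and Section 6 derives the theorem from four lemmas. The appendices prove these lemmas.

## 2 Related Work

**Deployment Efficiency and Other Notions of Adaptivity.** Qiao et al. (2022) explore tabular MDPs in $O(H)$ deployments by discarding states that are hard to visit. Barnea et al. (2026) study a related multi-agent model. The $H$-deployment bounds of Huang et al. (2022) and Qiao & Wang (2022) diverge as a reachability or explorability coefficient tends to zero.

**Reward-free Exploration.** The problem is due to Jin et al. (2020). With $S$ states, its tabular complexity is $\tilde\Theta(S^2AH^3/\epsilon^2)$ (Ménard et al., 2021; Ridel & Cohen, 2026). For linear MDPs, the bound of Wang et al. (2020) was improved by Wagenmaker et al. (2022) and Hu et al. (2023).

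**Technical Comparison with Existing Algorithms.** From Zhang et al. (2025) we take the layer-by-layer scheme with truncation, offline covariance estimation, a determinant potential, and independent copies of the data. Several other ingredients have precedents.

- Li et al. (2023) use one design for all layers in tabular MDPs.
- Wagenmaker et al. (2022) use relative errors to handle rare directions at cost $1/\epsilon$.
- Our weights are a greedy form of $\ell_1$ Lewis weights (Cohen & Peng, 2015). Weighting by inverse uncertainty also appears in He et al. (2022), Zhou & Gu (2022) and Zhao et al. (2023).
- Our variance bound adapts the total variance argument of Azar et al. (2013).
- Weights that depend on the sampled outcome are familiar from multiple importance sampling (Veach & Guibas, 1995).

## 3 Preliminaries

**Episodic MDPs.** The state space $\mathcal S$ is countable, there are $A<\infty$ actions, and $H\ge2$. The initial distribution and the kernels $P_h$ are unknown. We write $P_hf(s,a)$ and $\mathrm{Var}_hf(s,a)$ for the mean and variance of $f$ under $P_h(\cdot\mid s,a)$.

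**Linear Function Approximation.**

**Assumption 2 (Jin et al., 2023).** *There are known features with $\|\phi_h(s,a)\|_2\le1$ such that $P_h(s'\mid s,a)=\phi_h(s,a)^\top\mu_h(s')$, where $\|\mu_h^\top f\|_2\le\sqrt d\,\|f\|_\infty$ for all $f$. A reward $\theta$ is valid if $\|\theta_h\|_2\le\sqrt d$ and $\phi_h(s,a)^\top\theta_h\in[0,1]$ for all $h,s,a$.*

We add a layer $0$ with one state and one unit feature. Its transition is the initial distribution.

**Deployment-efficient Reward-free Exploration.**

**Definition 3 (Huang et al., 2022).** *A deployment collects a batch of episodes under a policy chosen before the batch starts. All batches have the same size, fixed in advance. The learner succeeds if, after the last batch, it returns an $\epsilon$-optimal policy for every valid reward.*

As in earlier work, a deployed policy is a mixture of deterministic policies. We prescribe the number of episodes for each component. If components must instead be drawn at random, doubling the batch supplies these numbers by a Chernoff bound.

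**Notations.** We take $\epsilon,\delta\in(0,1)$, and $\tilde O$ hides powers of $\log(dH/\epsilon\delta)$. The letter $C$ denotes absolute constants, and $\|v\|_B^2=v^\top Bv$. Inside $\mathbb E_\pi$, a function with index $h$ is evaluated at $(s_h,a_h)$. Matrix-valued functions carry the Frobenius norm.

## 4 Technical Overview

This section is informal. Let $N$ be the total number of episodes.

**One Weighted Design for All Layers.** We build matrices $B_h$ and $J=\tilde O(dH)$ exploration policies so that the uncertainties $x_h=\|\phi_h\|_{B_h^{-1}}$ satisfy $\sum_h\mathbb E_\pi x_h\le2$ for every $\pi$. Each sample has weight at most about $1/x_h$, so rare large features cannot dominate the noise. Offline estimates then have relative error, and finding the design costs only $\mathrm{poly}(d,H)/\epsilon$ episodes.

**Few Layers Are Noisy.** An optimal value function is a supermartingale under every policy, including the exploration policies. Its total variance in our data is therefore $O(H^2)$. Moreover, at resolution $\alpha$ the sequence of optimal value functions is determined by $H/\alpha$ of its members. Chaining then bounds the sum of squared regression errors for all rewards at once. Outside the $T$ noisiest layers, the value error is at most $\sqrt{d^2H^4/(TN)}$.

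**Handling the Noisy Layers.** A quadratic design bounds the error on any $T$ layers by $\sqrt{d^2H^3T/N}$. Taking $T=\sqrt H$ gives the exponent $7/2$.

Linear MDPs allow more. Each transition probability is linear in the feature, so each next state can have its own regression weights without creating bias. A second design uses this freedom to replace $T$ by $\sqrt T$. Taking $T=H^{2/3}$ gives the exponent $10/3$.

## 5 Algorithms

Variants (a) and (b) correspond to the two parts of Theorem 1. Appendix A sets the parameters. The main ones are a logarithmic factor $\iota$, the list size $J=\lceil dH\iota\rceil$, the truncation level $R=8H^2/\epsilon$, a tiny ridge $\lambda$, and a number $c\in[1,H]$. Define

$$\psi(x)=x\cdot\min\{\sqrt c,\ \max\{1,cx\}\}.$$

Variant (a) has $c=1$, so $\psi(x)=x$.

The learner maintains matrices $B_h$, sets $G_h\subseteq\mathcal S$, and a list of policies $\pi^j$ with weights $W^j_h$. Each weight is a known function of the trajectory up to $(s_h,a_h)$. Put

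$$x_h=\|\phi_h\|_{B_h^{-1}},\qquad I_h=\prod_{\tau\le h}\mathbf 1\{s_\tau\in G_\tau\},\qquad I_{-1}=1.$$

A *data set of size $n$* contains $n$ episodes of each listed policy. With sums running over its episodes, define

$$\hat\Sigma_h=\lambda \mathbf I+\frac1n\sum W_h\phi_h\phi_h^\top,\qquad \hat\mu_h(f)=\hat\Sigma_h^{-1}\frac1n\sum W_h\phi_hf(s_{h+1}),\qquad \hat P_hf=\phi_h^\top\hat\mu_h(f).$$

Vector-valued $f$ are treated coordinatewise. The population matrix is $\Sigma_h=\lambda\mathbf I+\sum_j\mathbb E_{\pi^j}[W_h^j\phi_h\phi_h^\top]$.

**Main algorithm: `Sampling` (Algorithm 1).** Start with $B_h=\lambda\mathbf I$, $G_h=\mathcal S$ and an empty list. For stages $k=0,\dots,H-1$:

1. Run `Policy-Design` for stage $k$.
2. In variant (a), if $t=H-k+1$ is a power of two with $t<H$, run `Tag-Design` (Appendix D) for $t$.
3. Make deployment $k$. It contains $n_{\rm set}$ *pilot* data sets of size $n$ and one *main* data set of size $m$. It also contains the episodes requested by all calls to `Tag-Design` so far. Pad it to the fixed batch size.

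Only pilot data influence later deployments.

**`Opt` and `Evaluate` (Algorithm 2).** In stage $k$, these routines estimate $\mathbb E_\pi\sum_{h\le k}I_{h-1}z_h$ for given functions $z_h(s,a)$. For $h=k,\dots,0$ they compute

$$\hat F_h(s)=\Pi_L\big[z_h(s,a)+\mathbf 1_{G_h}(s)\,\hat P_h\hat F_{h+1}(s,a)\big].$$

The second term is absent when $h=k$, and $\Pi_L$ projects onto the ball of radius $L$. Each layer uses a fresh pilot set from deployment $k-1$.

- `Evaluate` takes a policy $\pi$ and a single nonzero $z_h$, with $\|z_h\|\le R$. It uses $a=\pi_h(s)$ and $L=R$.
- `Opt` takes scalars $z_h\in[0,R]$. It uses the maximizing action and $L=HR$.

Both return $\hat F_0$, and `Opt` also returns its greedy policy. Calls whose inputs do not depend on one another share pilot sets.

**`Policy-Design` (Algorithm 3).** In stage $k$, repeat the following steps.

1. For $h\le k$, set $\rho_h=\mathbf 1_{G_h}\min\{\psi(x_h),R\}$ and $\omega_h=\min\{H,\rho_h/x_h^2\}$, with $\omega_h=0$ if $x_h=0$.
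2. Obtain $\pi$ from `Opt` with rewards $\rho_h$.
3. For each $h\le k$, run `Evaluate` on $\pi$ and $z_h=\omega_hB_h^{-1/2}\phi_h\phi_h^\top B_h^{-1/2}$. Let $\hat Z_h$ be the projection of the result onto the positive semidefinite cone. Put $\hat v=\sum_h\operatorname{tr}\hat Z_h$.
4. If $\hat v\le1$, set $G_k=\{s:\max_a\psi(x_k(s,a))\le R\}$ and return.
5. Otherwise append $\pi$ to the list, with $W_h=I_{h-1}\omega_h/\hat v$ for $h\le k$ and $W_h=0$ for $h>k$. For $h\le k$, add $B_h^{1/2}\hat Z_hB_h^{1/2}/\hat v$ to $B_h$.

The learner aborts if the list reaches length $J$.

**`Planning` (Algorithm 4).** For each power of two $t<H$, including $t=1$, define the *block*

$$\mathcal L_t=\{h\ge1:\ t\le H-h<2t\}.$$

For $h\in\mathcal L_t$, the symbols $B_h,x_h,\Sigma_h$ and the list refer to the end of stage $H-t$. Pooling the main episodes of that list over the last $t$ deployments gives a data set of size $M=tm$.

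Fix a grid in $\mathbb R^d$ with at most $e^{d\iota}$ points that approximates the ball of radius $1/\lambda$ within distance $\lambda$. Let $\mathcal N_h$ consist of the functions

$$s\mapsto\mathbf 1_{G_h}(s)\,\mathrm{clip}_{[0,H-h+1]}\max_a\phi_h(s,a)^\top w,\qquad w\text{ in the grid}.$$

Given $\theta$, do the following for $h=H,\dots,1$.

1. Set $w_h=\hat\mu_h(\hat V_{h+1})$, with $w_H=0$.
2. In variant (a), if $h\in\mathcal L_t$ with $t\ge2$, project $w_h$ in the norm $\|\cdot\|_{B_h}$ onto the set $\mathcal C_h(\hat V_{h+1})$ of Lemma 8.
3. Round $\theta_h+w_h$ to the grid. This defines $\hat V_h\in\mathcal N_h$ and a greedy policy $\hat\pi_h$.

## 6 Analysis

**Theorem 4.** *Under Assumption 2, Algorithm 1 makes $H$ deployments. With probability at least $1-\delta$, Algorithm 4 returns an $\epsilon$-optimal policy for every valid reward. The total number of episodes is*

$$\text{(a)}\quad\tilde O\Big(\frac{d^2H^{10/3}}{\epsilon^2}+\frac{(dH)^{C}}{\epsilon}\Big),\qquad\qquad\text{(b)}\quad\tilde O\Big(\frac{d^2H^3+d^{3/2}\kappa^{1/2}H^{7/2}}{\epsilon^2}+\frac{d^5H^{10}}{\epsilon}\Big).$$

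*Variant (b) uses $\mathrm{poly}(d,H,A,1/\epsilon,\log(1/\delta))$ arithmetic operations.*

**Remark 1.** Ridel & Cohen (2026) prove a tabular lower bound of $\Omega(S^2AH^3/\epsilon^2)$ for $A\ge2$, $S\ge C\log A$, $H\ge C\log S$ and $\epsilon\le\min\{1/5,H/48\}$. Take two actions, duplicated if necessary, and one-hot features with $d=2S$. It follows that the leading term of (b) is optimal up to logarithms when $C\log d\le H\le d/\kappa$, for any number of deployments.

**Remark 2.** The proof uses that each step's reward lies in $[0,1]$ (Lemma 13), and that a single agent maximizes (Lemma 12). We make no claim for games, or for models in which only the total return is bounded.

The next four lemmas hold together with probability $1-\delta$.

**Lemma 5 (Design).** *The learner never aborts. At the end of stage $k$, for all $h\le k$ and all policies $\pi$:*

1. $\frac12B_h\preceq\Sigma_h\preceq2B_h$;
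2. $\mathbb E_\pi\sum_{\tau\le k}I_\tau\psi(x_\tau)\le2$ *and* $\mathbb E_\pi[I_{h-1}-I_h]\le2/R$;
3. $W^j_h\le I_{h-1}\min\{H,\ \psi(x_h)/x_h^2,\ R/x_h^2\}$, *and* $x_h\le R$ *on* $G_h$.

Define the truncated optimal values by $V^\theta_{H+1}=0$ and $V_h^\theta=\mathbf 1_{G_h}\max_a(\phi_h^\top\theta_h+P_hV^\theta_{h+1})$. For a data set of size $M$, the regression noise is

$$\xi_h(f)=\frac1M\sum W_h\phi_h\,\big(f(s_{h+1})-P_hf(s_h,a_h)\big).$$

**Lemma 6 (Linearization).** *For every valid $\theta$, every $1\le h<H$, every block and every $\pi$,*

$$\big\|\hat\mu_h(\hat V_{h+1})-\mu_h^\top\hat V_{h+1}-\Sigma_h^{-1}\xi_h(V^\theta_{h+1})\big\|_{B_h}\le\frac{\epsilon}{100\iota},\qquad\sum_{h\in\mathcal L_t}\mathbb E_\pi[I_h\mathrm{Var}_h\hat V_{h+1}]\le22t^2.$$

For a sequence $\xi=(\xi_h)_{h\in\mathcal L_t}$, define a norm and a seminorm by

$$\|\xi\|^2=\sum_h\|\xi_h\|^2_{B_h^{-1}},\qquad [\xi]=\sup_\pi\sum_h\mathbb E_\pi\big[I_h|\phi_h^\top\Sigma_h^{-1}\xi_h|\big].$$

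**Lemma 7 (Noise).** *For every block and every valid $\theta$, the sequence $\xi=(\xi_h(V^\theta_{h+1}))_h$ satisfies*

$$\|\xi\|\le C\iota t\sqrt{J/M}\ \text{ in variant (a)},\qquad[\xi]\le C\iota^2t\sqrt{(J/c+c\kappa)/M}\ \text{ in variant (b)}.$$

**Lemma 8 (Noisy layers).** *In variant (a), let $t\ge2$. For $h\in\mathcal L_t$ and $f\in\mathcal N_{h+1}$, the data determine a closed convex set $\mathcal C_h(f)$ that contains $\mu_h^\top f$. Suppose that $f_{h+1}\in\mathcal N_{h+1}$, $w_h\in\mathcal C_h(f_{h+1})$, and $\sum_{h\in\mathcal L_t}\mathbb E_\pi[I_h\mathrm{Var}_hf_{h+1}]\le22t^2$. Then every set $\mathcal B\subseteq\mathcal L_t$ of at most $T$ layers satisfies*

$$\sum_{h\in\mathcal B}\mathbb E_\pi\big[I_h|\phi_h^\top w_h-P_hf_{h+1}|\big]\le Ct\sqrt{d\iota\sqrt T/M}.$$

*Proof of Theorem 4.* Put $\Delta_h=w_h-\mu_h^\top\hat V_{h+1}$ and

$$\mathrm{Err}_t=\sup_\pi\sum_{h\in\mathcal L_t}\mathbb E_\pi[I_h|\phi_h^\top\Delta_h|].$$

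Let $V$ be either $V^\theta$ or the truncated value of $\hat\pi$. Clipping does not increase the distance to $V$, so

$$|\hat V_h-V_h|\le\mathbf 1_{G_h}\max_a\big(|\phi_h^\top\Delta_h|+\lambda+P_h|\hat V_{h+1}-V_{h+1}|\big).\tag{1}$$

By Lemma 5, truncation lowers the value of any policy by at most $2H^2/R=\epsilon/4$. Hence the suboptimality of $\hat\pi$ is at most

$$\epsilon/4+2H\lambda+2\sum_t\mathrm{Err}_t.\tag{2}$$

Since $\psi(x)\ge x$, every block satisfies $\sum_h\mathbb E_\pi[I_hx_h]\le2$.

*Variant (b).* Lemmas 6 and 7, with $M=tm$, give

$$\mathrm{Err}_t\le C\iota^2\sqrt{t(J/c+c\kappa)/m}+\epsilon/(50\iota).$$

*Variant (a).* Projection onto a convex set containing $\mu_h^\top\hat V_{h+1}$ does not increase the error. Thus

$$\|\Delta_h\|_{B_h}\le2\|\xi_h(V^\theta_{h+1})\|_{B_h^{-1}}+\epsilon/(100\iota).$$

In particular, $\mathrm{Err}_1\le C\iota\sqrt{J/m}+\epsilon/(50\iota)$.

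For $t\ge2$, let $T=\lceil H^{2/3}\rceil$. Let $\mathcal B$ contain the $T$ layers of the block with the largest noise norm, or the whole block if it has fewer. By Lemma 7, every other layer has noise norm at most $C\iota t\sqrt{J/(TM)}$. On $\mathcal B$ we apply Lemma 8, whose variance condition is supplied by Lemma 6. This gives

$$\mathrm{Err}_t\le C\iota t\sqrt{\frac J{TM}}+Ct\sqrt{\frac{d\iota\sqrt T}M}+\frac\epsilon{50\iota}\le C\iota\sqrt{\frac{tJ}{H^{2/3}m}}+\frac\epsilon{50\iota}.$$

There are at most $\iota$ blocks, and $\sum_t\sqrt t\le4\sqrt H$. In both variants, the choice of $m$ in Appendix A makes (2) at most $\epsilon$.

*Cost.* A batch of size $J(n_{\rm set}n+m)+4\iota Jm$ suffices, where the last term pays for `Tag-Design`. Multiplying by $H$ and substituting the parameters gives the stated totals. For (b) we use $dH/c+c\kappa\le2(d+\sqrt{dH\kappa})$. Variant (b) evaluates functions only at sampled states, using matrix operations and enumeration of actions. □

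## 7 Conclusion

With $H$ deployments and no reachability assumption, reward-free exploration has leading cost $\tilde O(d^2H^{10/3}/\epsilon^2)$. When $d\gtrsim H\log A$, the minimax leading term is attained in polynomial time. We have not determined the optimal horizon exponent for arbitrary action sets, or whether $10/3$ can be reached in polynomial time. Our lower-order terms are also large: the leading terms dominate only when $\epsilon$ is below an inverse polynomial in $d$ and $H$.

## References

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- M. G. Azar, R. Munos and H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- I. Barnea, O. Levy and Y. Mansour. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.
- M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
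- J. He, D. Zhou, T. Zhang and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.
- P. Hu, Y. Chen and L. Huang. Towards minimax optimal reward-free reinforcement learning in linear MDPs. *ICLR*, 2023.
- J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang and T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. *ICLR*, 2022.
- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.
- C. Jin, Z. Yang, Z. Wang and M. Jordan. Provably efficient reinforcement learning with linear function approximation. *Mathematics of Operations Research*, 2023.
- T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 2005.
- G. Li, Y. Yan, Y. Chen and J. Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278, 2023.
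- T. Matsushima, H. Furuta, Y. Matsuo, O. Nachum and S. Gu. Deployment-efficient reinforcement learning via model-based offline optimization. arXiv:2006.03647, 2020.
- P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent and M. Valko. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.
- D. Qiao and Y.-X. Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. arXiv:2210.00701, 2022.
- D. Qiao, M. Yin, M. Min and Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*, 2022.
- O. Ridel and A. Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
- E. Veach and L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.
- A. Wagenmaker, Y. Chen, M. Simchowitz, S. Du and K. Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. *ICML*, 2022.
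- R. Wang, S. Du, L. Yang and R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. *NeurIPS*, 2020.
- Z. Zhang, Y. Chen, J. Lee, S. Du, L. Yang and R. Wang. Deployment efficient reward-free exploration with linear function approximation. *NeurIPS*, 2025. We quote the bound in Theorem 4 of the submitted version.
- H. Zhao, J. He, D. Zhou, T. Zhang and Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. arXiv:2302.10371, 2023.
- D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. arXiv:2205.11507, 2022.

## A Parameter Settings and Notations

Set

$$\lambda=\Big(\frac{\epsilon\delta}{2dH}\Big)^{C_0},\qquad\iota=10\log\frac1\lambda,\qquad J=\lceil dH\iota\rceil,\qquad R=\frac{8H^2}\epsilon,$$

$$n=\lceil C_2u_0HJR/\eta^2\rceil,\qquad m=\lceil C_3m_0/\epsilon^2\rceil+JHn.$$

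| Variant | $c$ | $\eta$ | $u_0$ | $n_{\rm set}$ | $m_0$ |
|---|---|---|---|---|---|
| (a) | $1$ | $J^{-C_1}$ | $2J$ | $J^{C_1}$ | $\iota^2H^{1/3}J$ |
| (b) | $\min\{H,\sqrt{dH/\kappa}\}$ | $1/(50J)$ | $\iota$ | $2JH$ | $\iota^4H(J/c+c\kappa)$ |

The large absolute constants are chosen in the order $C_1,C_2,C_3,C_0$. In both variants $\eta\le1/(50J)$.

Since $C_0$ is chosen last, each fixed power of $JR/\delta$ that occurs below is at most $\lambda^{-1/4}$. We call a term *negligible* if it is at most $\sqrt\lambda$ times such a power.

After the union bounds over nets stated in the proofs, there remain $\mathrm{poly}(J)$ failure events, each of probability $O(e^{-\iota})$. Their total probability is below $\delta$. Statements about a pilot set are conditional on all data used before it. Statements about the other episodes are conditional on all pilot data, given which those episodes are independent.

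## B Technical Lemmas

**Lemma 9 (Talagrand's inequality; Klein & Rio, 2005, Theorem 1.1).** *Let $X_i$ be independent centered vectors in a finite-dimensional space with a seminorm $p$, and suppose $p(X_i)\le L$. Suppose $\sum_i\mathbb E\,\ell(X_i)^2\le\varsigma^2$ for every linear functional with $|\ell|\le p$. Then, with probability $1-e^{-u}$,*

$$p\Big(\sum X_i\Big)\le2\,\mathbb E\,p\Big(\sum X_i\Big)+C\varsigma\sqrt u+CLu.$$

For a Euclidean norm and $u\ge1$, this implies

$$\Big\|\sum X_i\Big\|\le C\sqrt{u\textstyle\sum\mathbb E\|X_i\|^2}+CLu.\tag{3}$$

**Lemma 10.** *Suppose the conclusions of Lemma 5 hold for a list, and take a data set of size $n'\ge n$ from it. Let $f$ be a fixed Euclidean-valued function with $\|f\|\le L$, and put $q=\sup_\pi\mathbb E_\pi[I_{h-1}\|f(s_{h+1})\|^2]$. For $u\ge1$, each of the following holds with probability $1-e^{-u}$:*

$$\|B_h^{-1/2}(\hat\Sigma_h-\Sigma_h)B_h^{-1/2}\|\le C\sqrt{udR/n'}+CuR/n',\tag{4}$$

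$$\|B_h^{-1/2}\xi_h(f)\|\le C\sqrt{uH\min\{Jq,dL^2\}/n'}+Cu\sqrt H\,L/n'.\tag{5}$$

*Proof.* Lemma 5 gives $W_hx_h^2\le R$, $W_hx_h\le\sqrt H\,I_{h-1}$ and $W_h\le H$. It also gives $\sum_j\mathbb E_{\pi^j}[W^j_hx_h^2]\le\operatorname{tr}(B_h^{-1}\Sigma_h)\le2d$. The second moments in (4) therefore sum to at most $2dR/n'$. Those in (5) sum to at most $\min\{HJq,2HdL^2\}/n'$. Apply (3). □

With $u=u_0$, (4) gives $\hat\Sigma_h\succeq B_h/4$. We also have the identity

$$\hat\mu_h(f)-\mu_h^\top f=\hat\Sigma_h^{-1}\big(\xi_h(f)-\lambda\mu_h^\top f\big).\tag{6}$$

By Assumption 2, the ridge term changes $\hat P_hf$ by at most $C\sqrt{\lambda d}\,Lx_h$. This is a negligible multiple of $x_h$.

## C Missing Lemmas and Proofs

### C.1 Statement and Proof of Lemma 11

**Lemma 11.** *Suppose Lemma 5 holds through stage $k-1$. In stage $k$, let $v=\sup_\pi\mathbb E_\pi\sum_{h\le k}I_{h-1}\|z_h\|$. Each statement below holds with probability $1-2He^{-u_0}$.*

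1. *`Evaluate` has error at most $\eta(1+v)$.*
2. *For `Opt`, both the error of the value and the suboptimality of the policy are at most $H\eta(1+v)$.*
3. *For $h<k$ and a fixed $f$ with $|f|\le1$, we have $|\hat P_hf-P_hf|\le\eta x_h$, where $x_h$ refers to the end of stage $k-1$.*

*Proof.* For $k=0$ the routines are exact. Otherwise let $x_h$ refer to the end of stage $k-1$. Statement 3 follows from (4)–(6).

Let $F_h$ solve the recursion of Algorithm 2 with $P_h$ in place of $\hat P_h$ and no projection. Then $\|F_h\|\le L$. Define

$$Y_k=0,\qquad Y_h=\mathbf 1_{G_h}\max_a(x_h+P_hY_{h+1}).$$

Following one policy up to layer $h$ and another afterwards is again a policy. Hence, for every $\pi$,

$$\mathbb E_\pi[I_h\|F_{h+1}\|]\le v,\qquad\mathbb E_\pi[I_hY_{h+1}]\le2,\qquad Y_0\le2.$$

Put $\gamma=\eta(1+v)L/(4R)$, which is at most $(1+v)/2$. We prove $\|\hat F_h-F_h\|\le\gamma Y_h$ by backward induction. If this holds at $h+1$, then

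$$\mathbb E_\pi[I_{h-1}\|\hat F_{h+1}\|^2]\le L(v+2\gamma)+2L^2/R\le4(1+v)L^2/R.$$

The function $\hat F_{h+1}$ is independent of the pilot set for layer $h$. By (5), (6) and the choice of $n$,

$$\|(\hat P_h-P_h)\hat F_{h+1}\|\le Cx_h\frac LR\Big(\sqrt{\frac{(1+v)u_0HJR}n}+\frac{u_0\sqrt HR}n+\sqrt{\lambda d}\,R\Big)\le\gamma x_h.$$

Projection and maximization are nonexpansive, so the induction continues. The error of $\hat F_0$ is therefore at most $2\gamma$.

For `Opt`, the same one-step bounds show that $\hat F_0$ is within $2\gamma$ of the true value of the greedy policy. That policy is thus $4\gamma$-optimal. □

### C.2 Proof of Lemma 5

We use induction over iterations. Consider one in stage $k$, and let $v$ be the optimal value of the rewards $\rho_h$.

Since $\psi(x)\le\max\{x,Hx^2\}\le Hx^2+1/(4H)$,

$$\rho_h-1/(4H)\le\omega_hx_h^2\le\rho_h.$$

By Lemma 11, $\pi$ is $(1+v)/50$-optimal, and each $\hat Z_h$ has Frobenius error at most $(1+v)/(50J)$. The errors in the traces sum to at most $(1+v)/50$. Therefore

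$$\hat v\ge v-\tfrac14-(1+v)/25.$$

So $v\le2$ if the stage ends, and $1+v\le3\hat v$ otherwise.

*Condition 1.* An update adds $\mathbb E_\pi[W_h\phi_h\phi_h^\top]$ to $B_h$, up to an error between $\pm\frac3{50J}B_h$. The matrices only increase. After at most $J$ updates, $B_h-\Sigma_h$ therefore lies between $\pm\frac3{50}B_h$.

*Length of the list.* Each update raises $\sum_h\log\det B_h$ by $\sum_h\log\det(\mathbf I+\hat Z_h/\hat v)\ge\log2$. Condition 1 and $W_h\le H$ give $B_h\preceq2(\lambda+JH)\mathbf I$. The number of updates over all stages is thus at most $dH\log_2(2+2JH/\lambda)<J$.

*Condition 3.* The bound on a weight holds when the weight is created. Afterwards $x_h$ only decreases, and both $\psi(x)/x^2$ and $R/x^2$ are nonincreasing in $x$. Likewise, $x_h\le\psi(x_h)\le R$ on $G_h$ from the end of stage $h$ onward.

*Condition 2.* At the end of the stage, $I_h\psi(x_h)\le I_{h-1}\rho_h$, which gives the first bound. For the second, change any policy at layer $k$ so that it maximizes $x_k$. It then receives reward $R$ outside $G_k$, so $R\,\mathbb E_\pi[I_{k-1}-I_k]\le v\le2$. □

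### C.3 Statements and Proofs of Lemmas 12 and 13

Fix a block. It has at most $t$ layers, and $0\le V^\theta_h\le2t$ from its first layer onward.

**Lemma 12.** *For every $\pi$ and every valid $\theta$, $\sum_{h\in\mathcal L_t}\mathbb E_\pi[I_{h-1}\mathrm{Var}_hV^\theta_{h+1}]\le9t^2$.*

*Proof.* Let $S_h=I_{h-1}V^\theta_h(s_h)$ and $\bar S_h=I_hP_hV^\theta_{h+1}$. Then $\bar S_h$ is the conditional mean of $S_{h+1}$. Rewards are nonnegative, so $\bar S_h\le S_h$ for every action. Thus

$$\mathbb E[I_h\mathrm{Var}_hV^\theta_{h+1}]=\mathbb E[S_{h+1}^2-\bar S_h^2]\le\mathbb E[S_{h+1}^2-S_h^2]+4t\,\mathbb E[S_h-S_{h+1}].$$

Summing from the first layer of the block to $H$ gives at most $8t^2$. Replacing $I_h$ by $I_{h-1}$ adds at most $t^2$, because $\sum_h(I_{h-1}-I_h)\le1$. □

**Lemma 13.** *Give $\mathcal F=\{(V^\theta_{h+1})_{h\in\mathcal L_t}:\theta\text{ valid}\}$ the supremum norm over layers and states. For $\lambda/2\le\alpha\le2t$, there is an $\alpha$-net contained in $\mathcal F$ of size at most $\exp(4d\iota t/\alpha)$.*

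*Proof.* Rewards lie in $[0,1]$, so

$$\|V^\theta_h-V^{\theta'}_h\|_\infty\le1+\|V^\theta_{h+1}-V^{\theta'}_{h+1}\|_\infty.$$

Split the block into at most $4t/\alpha$ intervals of length at most $\lceil\alpha/2\rceil$. Two sequences that are within $\alpha/2$ at the end of each interval are within $\alpha$ everywhere.

Each $V_h^\theta$ is a 1-Lipschitz function of a vector of norm at most $H\sqrt d$. These functions split into at most $e^{d\iota}$ classes of diameter $\alpha/2$. Choose one member of $\mathcal F$ for each combination of classes that occurs. □

### C.4 Proof of Lemma 6

Apply (5) with $u=2d\iota$ to all $f\in\mathcal N_{h+1}$. By (6), the regression error of each such $f$ has $B_h$-norm at most

$$\zeta=CJ\sqrt{H/m}\le1/(2H+1).$$

Hence $\|\Delta_h\|_{B_h}\le\zeta$ for all rewards. In variant (a), this uses the containment in Lemma 8, whose proof does not rely on the present lemma. In particular $\|\theta_h+w_h\|_2\le1/\lambda$, so rounding moves this vector by at most $\lambda$.

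Define $Y_H=0$ and $Y_h=\mathbf 1_{G_h}\max_a(x_h+P_hY_{h+1})$. Then $Y_h\le HR$ and $\mathbb E_\pi[I_hY_{h+1}]\le2H$. By (1),

$$|\hat V_h-V_h^\theta|\le\zeta Y_h+H\lambda.$$

So $g=\hat V_{h+1}-V_{h+1}^\theta$ satisfies $\mathbb E_\pi[I_h|g|]\le1$ and $|g|\le2t$. With Lemma 12, the total variance of $\hat V$ on the block is at most $18t^2+4t^2$. This is the second claim.

For the first claim, note that $V^\theta_{h+1}$ is within $\lambda$ of a member of $\mathcal N_{h+1}$. Up to a negligible error, $g$ therefore belongs to

$$\{f-f':\ f,f'\in\mathcal N_{h+1},\ |f-f'|\le\zeta(Y_{h+1}+1)\}.$$

This family does not depend on the main data. Its members have $L\le2\zeta HR$ and $q\le C\zeta^2H^2R$ in Lemma 10. Taking $u=3d\iota$ in (5) gives

$$\|\xi_h(g)\|_{B_h^{-1}}\le C\zeta JH\sqrt{R/m}.$$

By (4), replacing $\hat\Sigma_h$ with $\Sigma_h$ in (6) costs at most $C\zeta\sqrt{\iota dR/m}$, which is smaller. The whole remainder is thus at most $CJ^2H^{3/2}\sqrt R/m$.

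Finally, $m\ge J/\epsilon^2$ and $m\ge C_2\iota H^2J^4R$. Using the geometric mean of these two bounds, the remainder is at most $C\epsilon\sqrt{H/(C_2\iota J)}\le\epsilon/(100\iota)$. □

### C.5 Proof of Lemma 7

We have $\psi(x)\ge cx^2$ for $x\le c^{-1/2}$, and $\psi(x)=\sqrt c\,x$ otherwise. Lemma 5 therefore gives $\sum_h(\mathbb E_\pi[I_hx_h])^2\le12/c$.

Let $p=\|\cdot\|$ in variant (a) and $p=[\cdot]$ in variant (b). In both cases, using Cauchy–Schwarz for the second,

$$p(\xi)\le C\|\xi\|/\sqrt c.\tag{7}$$

**Chaining.** Take the nets of Lemma 13 at scales $\alpha=2t,t,t/2,\dots$, stopping at the first scale that is at most $\lambda$. Each member of $\mathcal F$ is a sum of at most $\iota$ *links* and a negligible residual. A link is a point of the coarsest net, or a difference of nearby points in consecutive nets.

At scale $\alpha$ there are at most $\exp(8d\iota t/\alpha)$ links. Each has supremum norm at most $3\alpha$, and total variance at most $36t^2$ by Lemma 12. Fix a link and let $\xi$ be its noise sequence. It is a sum of independent vectors, one per episode.

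**Deviation from the mean.** By (7), a functional dominated by $p$ has the form $\sum_h\langle e_h,\xi_h\rangle$ with $\sum_h\|e_h\|_{B_h}^2\le C/c$. Within an episode, the terms for different layers are martingale differences. Since $W_h\le H$, the variance of the functional is at most

$$\frac{9H\alpha^2}M\sum_h\|e_h\|_{\Sigma_h}^2\le\frac{CH\alpha^2}{cM}.$$

Since $W_hx_h\le\sqrt c$, the vector of one episode has seminorm at most $C\alpha\sqrt t/M$. Apply Lemma 9 with $u=10d\iota t/\alpha$, and use $M\ge JH$. For all links at this scale,

$$p(\xi)\le2\,\mathbb E\,p(\xi)+Ct\sqrt{J/(cM)}.\tag{8}$$

**The mean in variant (a).** Here $W_hx_h\le I_{h-1}$. The total variance bound gives $\mathbb E\|\xi\|^2\le36Jt^2/M$. Summing (8) over the links proves this case.

**The mean in variant (b).** Write $\xi=\xi'+\xi''$, where $\xi'$ collects the terms with $W_h>c$. Those terms have $W_hx_h\le I_{h-1}$. The preceding calculation and (7) give $\mathbb E\,[\xi']\le Ct\sqrt{J/(cM)}$. It remains to show

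$$\mathbb E\,[\xi'']\le C\iota t\sqrt{c\kappa/M}.\tag{9}$$

Suppose $\kappa=d$. The summands of $B_h^{-1/2}\xi_h''$ have norm at most $Ct\sqrt c/M$, and their second moments sum to at most $Ccdt^2/M$. Also $[\xi'']\le C\max_h\|\xi''_h\|_{B_h^{-1}}$. Integrating the tail bound (3) gives (9).

Suppose $\kappa=\log(eA)$. Choose at most $d$ features of layer $h-1$ that span the others with coefficients in $[-2,2]$. A basis of nearly maximal volume has this property (Awerbuch & Kleinberg, 2008). Average their next-state distributions and attach a uniform action, obtaining a distribution $\nu_h$. Under any policy, the law of $(s_h,a_h)$ is at most $2dA\,\nu_h$.

For a fixed pair with $x_h>0$, let $Q_h=|\phi_h^\top\Sigma_h^{-1}\xi_h''|/x_h$. The underlying sum has variance at most $Cct^2/M$ and summands at most $Ct\sqrt c/M$. Put $u=\log(2dAHR)$, so that $u\le C\iota\kappa\le M$, and put $\tau=Ct\sqrt{cu/M}$. By (3), $\Pr(Q_h>z\tau)\le e^{-uz}$ for $z\ge1$. Hence $\mathbb E(Q_h-\tau)_+\le\tau e^{-u}$. Since $x_h\le R$ on $G_h$,

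$$[\xi'']\le2\tau+2dAR\sum_h\mathbb E_{\nu_h}(Q_h-\tau)_+.$$

The right side has expectation at most $3\tau$, which proves (9). Summing (8) over the links completes the proof. □

## D Missing Algorithm and Proofs for the Noisy Layers

Fix a block with $t\ge2$ in variant (a). The matrices and the list are those at the end of stage $H-t$. `Tag-Design` runs in the next stage, when $\mathcal N_{h+1}$ is known for every $h\in\mathcal L_t$.

Write $y_h=B_h^{-1/2}\phi_h$, so that $\|y_h\|=x_h$. Put $\mathcal U_h=\{f/2t:f\in\mathcal N_{h+1}\}$ and $K=8H^2J$. Sums over $h$ range over the block. The exponents in bounds of the form $J^C$ do not depend on $C_1$.

### D.1 The Algorithm

Using a fresh pilot set, define for each $U\in\mathcal U_h$ the following functions of $(s,a)$:

$$b_U=\mathrm{clip}_{[0,1]}\hat P_hU,\qquad\sigma_U^2=\mathrm{clip}_{[1/H,1]}\big(\hat P_h(U^2)-2b_U\hat P_hU+b_U^2+x_h\big).$$

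Lemma 11(3) and a union bound over $U$ give

$$\mathbb E\big[(U(s_{h+1})-b_U)^2\mid s_h,a_h\big]\le\sigma_U^2\le\mathrm{Var}_hU+3x_h+1/H.\tag{10}$$

An *entry* is a policy together with *tags* $g_h(s')\ge0$. A tag depends on the trajectory up to $(s_h,a_h)$ and on a free state $s'$. There are two kinds of entries.

- The *initial entries* are $8H^2$ copies of each listed policy $\pi^j$, with $g_h=W^j_h/H$.
- The entry of a policy $\pi$ and a sequence $\mathbf U\in\prod_h\mathcal U_h$ has tags
$$g_h(s')=\frac{I_h}{1+x_h}\Big(1+\frac{(U_h(s')-b_{U_h})^2}{\sigma_{U_h}}\Big).$$

Suppose $r$ entries of the second kind have been added. Define, with each expectation taken under the policy of its entry,

$$\Lambda_h^r(s')=8H\lambda B_h^{-1}+\sum_{\rm entries}\mathbb E[g_h(s')y_hy_h^\top],$$

$$\Gamma_h^r(y,b,U)=\sum_{\rm entries}\mathbb E\Big[\Big(g_h(s_{h+1})\,(U(s_{h+1})-b)\,y^\top\Lambda_h^r(s_{h+1})^{-1}y_h\Big)^2\Big].$$

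Here $y$ and $b$ are fixed arguments. The initial entries alone give $\Lambda_h^0=8HB_h^{-1/2}\Sigma_hB_h^{-1/2}\succeq4H\,\mathbf I$. Finally, let

$$p_r(\pi,\mathbf U)=\sum_h\mathbb E_\pi\Big[I_h\frac{\Gamma_h^r(y_h,b_{U_h},U_h)}{\sigma_{U_h}(1+x_h)}\Big].$$

**`Tag-Design` (Algorithm 5).** For $r=0,\dots,K-1$, use Lemma 14 to estimate $\max p_r$, and add the entry of an approximate maximizer. Then select the $r$ with the smallest estimate and keep only the entries that define $\Lambda^r$. Request $m'=\lceil Jm/K\rceil$ episodes of each kept entry in each of the remaining $t-1$ deployments.

At most $2K$ entries are kept. Each receives $M'=(t-1)m'$ episodes, where $M'\ge JM/(2K)$ and $M'\ge n$.

### D.2 Statement and Proof of Lemma 14

**Lemma 14.** *In each round, $O(H)$ fresh pilot sets suffice to compute:*

1. *functions $\hat\Gamma^r_h\ge0$ with $|\hat\Gamma^r_h-\Gamma^r_h|\le\|y\|^2/(HK)$ for all $y$, all $b\in[0,1]$ and all $U\in\mathcal U_h$;*
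2. *an estimate of $\max p_r$ and a maximizing pair, both accurate to $C/K$.*

*Proof.* Every tag has the form

$$g_h(s')=I_{h-1}\sum_{l=0}^2a_l(s_h,a_h)\,U'(s')^l,\qquad|a_l|\le2H\min\{1/x_h,R/x_h^2\},\tag{11}$$

with known coefficient functions $a_l$ and a known $U':\mathcal S\to[0,1]$. In particular $g_hx_h\le6H$. Lemma 5 also gives

$$\sup_\pi\mathbb E_\pi[I_{h-1}\min\{x_h,R\}]\le4.\tag{12}$$

Each of the following steps uses fresh pilot sets.

*Step 1.* For each entry and each $l$, apply `Evaluate` to $a_ly_hy_h^\top/(2H)$. By (12) and Lemma 11, this yields $\tilde\Lambda_h(s')$ within $J^C\eta$ of $\Lambda_h^r(s')$ for all $s'$. Both matrices dominate $\mathbf I$, so their inverses are equally close. Substituting $\tilde\Lambda_h$ changes $\Gamma^r_h$ by at most $J^C\eta\|y\|^2$.

*Step 2.* After this substitution, $\Gamma_h^r$ is a quadratic form in $y$ whose coefficients are quadratic in $b$. Expand the square using (11). Each coefficient becomes a sum of at most $J^C$ terms

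$$\mathbb E[I_{h-1}F(s_h,a_h)F'(s_{h+1})].$$

Here $F$ is a product of two functions $a_l$ and two coordinates of $y_h$. The function $F'$ is a product of powers of $U$ and $U'$ and two entries of $\tilde\Lambda_h^{-1}$. Both are known, and

$$|F'|\le1,\qquad|F|\le4H^2,\qquad|F|\,x_h\le4H^2\min\{x_h,R\}.$$

Replace $F'(s_{h+1})$ by $\mathrm{clip}_{[-1,1]}\hat P_hF'$. By Lemma 11(3) and (12), the term changes by at most $16H^2\eta$.

*Step 3.* The integrand is now $I_{h-1}$ times a known function of $(s_h,a_h)$ bounded by $4H^2$. `Evaluate` estimates its mean within $CH^2\eta$. Add the terms and take the positive part. The total error is at most $J^C\eta\|y\|^2$, which proves claim 1 for large $C_1$.

*Step 4.* Replacing $\Gamma$ by $\hat\Gamma$ changes $p_r$ by at most $2/K$, because $\sigma_U\ge H^{-1/2}$. For each $\mathbf U$, the resulting rewards lie between $0$ and $J^Cx_h\mathbf 1_{G_h}$. Divide them by $J^C$ and run `Opt`. After scaling back, its errors are at most $J^C\eta\le1/K$. Taking the $\mathbf U$ with the largest estimated value proves claim 2.

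There are at most $e^J$ sequences $\mathbf U$, so $u_0=2J$ permits the union bounds. □

### D.3 Statement and Proof of Lemma 15

**Lemma 15.** *The selected round satisfies $\max_{\pi,\mathbf U}p_r(\pi,\mathbf U)\le CJ/K$.*

*Proof.* Consider the nonnegative potential

$$\Phi_r=\sum_h\sum_{\rm entries}\mathbb E\big[g_h(s_{h+1})^2\,y_h^\top\Lambda_h^r(s_{h+1})^{-1}y_h\big].$$

Since $W_hx_h\le1$, we have $\Phi_0\le H\cdot8H^2J\cdot H^{-2}/(4H)=2J$. Let $(\pi,\mathbf U)$ be the pair added in round $r$, and let $D_h=\Lambda_h^{r+1}-\Lambda_h^r$.

*The old entries.* We have $\|D_h(s')\|\le(1+\sqrt H)\,\mathbb E_\pi[I_hx_h]\le4H$, so $D_h\preceq\Lambda_h^r$. Therefore

$$(\Lambda_h^r)^{-1}-(\Lambda_h^{r+1})^{-1}\succeq\tfrac12(\Lambda_h^r)^{-1}D_h(\Lambda_h^r)^{-1}.$$

By the definition of the new tags,

$$D_h(s')\succeq\mathbb E_\pi\Big[I_h\frac{(U_h(s')-b_{U_h})^2}{\sigma_{U_h}(1+x_h)}\,y_hy_h^\top\Big].$$

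Insert both bounds into $\Phi_r$ and exchange the two expectations. The contribution of the old entries falls by at least $p_r(\pi,\mathbf U)/2$.

*The new entry.* By (10) and $|U_h-b_{U_h}|\le1$,

$$\mathbb E[g_h(s_{h+1})^2\mid\text{trajectory up to }(s_h,a_h)]\le4I_h/(1+x_h).$$

Let $\underline\Lambda_h^r=4H\mathbf I+\sum\mathbb E[I_hy_hy_h^\top/(1+x_h)]$, summed over the first $r$ added entries. Then $\underline\Lambda^r_h\preceq\Lambda_h^r(s')$ for every $s'$. So the new entry contributes at most

$$4\sum_h\operatorname{tr}\big((\underline\Lambda_h^{r+1})^{-1}(\underline\Lambda_h^{r+1}-\underline\Lambda_h^r)\big)\le4\sum_h\log\frac{\det\underline\Lambda_h^{r+1}}{\det\underline\Lambda_h^r}.$$

Over all rounds, these contributions total at most $4dH\log(1+K)\le4J$.

Since $\Phi_K\ge0$, the values $p_r$ of the added pairs sum to at most $12J$. One of them is at most $12J/K$, and Lemma 14(2) completes the proof. □

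### D.4 Proof of Lemma 8

Drop the index of the selected round. Let $i$ range over the episodes requested by `Tag-Design`. Write $y_i,g_i,s_i'$ for their whitened feature, tag and next state at layer $h$. Define

$$\hat\Lambda(s')=8H\lambda B_h^{-1}+\frac1{M'}\sum_ig_i(s')y_iy_i^\top,\qquad X_i=\frac{g_i(s_i')}{M'}\,(U(s_i')-b)\,y^\top\hat\Lambda(s_i')^{-1}y_i.$$

For a pair $(s,a)$, take $y=y_h(s,a)$ and $b=b_U(s,a)$, and set $\tilde P_hU(s,a)=b+\sum_iX_i$.

Apply (3) to the at most $6K$ coefficient matrices in (11), using (12) for their second moments. This gives

$$\sup_{s'}\|\hat\Lambda(s')-\Lambda_h(s')\|\le J^C\sqrt{R/M'}\le1/(HK).\tag{13}$$

In particular $\hat\Lambda\succeq\mathbf I$.

**Bias.** Let $\mathbb E'$ condition on all these trajectories up to their action at layer $h$. This fixes the functions $g_i$ and $\hat\Lambda$. The states $s_i'$ remain independent, with probabilities $y_i^\top B_h^{1/2}\mu_h(s')$. Hence

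$$\sum_i\mathbb E'X_i=\sum_{s'}(U(s')-b)\,y^\top\hat\Lambda(s')^{-1}\big(\hat\Lambda(s')-8H\lambda B_h^{-1}\big)B_h^{1/2}\mu_h(s').$$

This equals $P_hU(s,a)-b$ plus a ridge term. Each coordinate of $\mu_h$ has total variation at most $\sqrt d$. The ridge term is therefore at most $8Hd^{3/2}\sqrt\lambda\,\|y\|$, which is negligible.

**Fluctuation.** Fix $y$, $b$ and $U$. Let $X_i^0$ be $X_i$ with $\Lambda_h$ in place of $\hat\Lambda$. The variables $X_i^0-\mathbb E'X_i^0$ are independent and centered. They are bounded by $CH\|y\|/M'$, and their variances sum to at most $\Gamma_h(y,b,U)/M'$.

By (13), $|X_i-X_i^0|\le C\|y\|/(KM')$. There are at most $2KM'$ such differences, and they are independent under $\mathbb E'$.

Apply (3) to both centered sums with $u=Cd\iota$. Since $M'\ge n\ge d\iota H^2K$,

$$\Big|\sum_i(X_i-\mathbb E'X_i)\Big|\le C\sqrt{\frac{d\iota\,(\Gamma_h(y,b,U)+\|y\|^2/K)}{M'}}.\tag{14}$$

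This value of $u$ permits a union bound over $U\in\mathcal U_h$ and over $\lambda$-nets of $b\in[0,1]$ and of unit vectors $y$. Both sides of (14) are homogeneous in $y$, and are $J^C$-Lipschitz in $(y,b)$ on this domain. So (14) holds for all $y,b,U$.

**The sets.** Define

$$\beta_h(s,a,U)=C\sqrt{d\iota\,\big(\hat\Gamma_h(y_h,b_U,U)+2x_h^2/K\big)/M'}.$$

The bias bound, (14) and Lemma 14(1) give $|\tilde P_hU-P_hU|\le\beta_h$. For $f=2tU$, let

$$\mathcal C_h(f)=\big\{w:\ |\phi_h(s,a)^\top w-2t\,\tilde P_hU(s,a)|\le2t\,\beta_h(s,a,U)\text{ for all }(s,a)\big\}.$$

This set is closed and convex, and it contains $\mu_h^\top f$. Each of its members predicts $P_hf$ within $4t\beta_h$.

**Their width.** Put $U_h=f_{h+1}/2t$. The variance hypothesis and (10) give $\sum_h\mathbb E_\pi[I_h\sigma_{U_h}^2]\le C$. Since $\sigma_{U_h}\le1$,

$$\sum_{h\in\mathcal B}\mathbb E_\pi[I_h\sigma_{U_h}(1+x_h)]\le C\sqrt T+2.$$

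By Cauchy–Schwarz and Lemma 15,

$$\sum_{h\in\mathcal B}\mathbb E_\pi\Big[I_h\sqrt{\Gamma_h(y_h,b_{U_h},U_h)}\Big]\le\sqrt{p_r(\pi,\mathbf U)\cdot C\sqrt T}\le C\sqrt{J\sqrt T/K}.$$

The terms $x_h/\sqrt K$ add at most $C/\sqrt K$. Using $M'\ge JM/(2K)$, we conclude that

$$\sum_{h\in\mathcal B}\mathbb E_\pi[I_h\cdot4t\beta_h]\le Ct\sqrt{\frac{d\iota K}{JM}}\sqrt{\frac{J\sqrt T}K}=Ct\sqrt{\frac{d\iota\sqrt T}M}.\qquad\square$$
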